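\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand\G{\mathbb{G}}
\newcommand\W{\mathcal{W}^1}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\dd{\,\mathrm d}
\newcommand\one{\mathbf{1}}
\newcommand\bG{\mathbf{G}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\subjclass[2010]{05C80, 62G10, 68T05}
\keywords{graphon, motif, tree density, identifiability, two-sample test}

\title[A Conclusive Motif Test]{A Conclusive Motif Test for Large Networks: Graphons from the Law of Finitely Many Tree Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

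\begin{abstract}
Networks are often compared through the distribution of a few motif counts. Different distributions imply different graphons. We prove a converse. There is one finite list of trees such that the joint laws of their counts in large samples distinguish any two inequivalent graphons that are bounded away from $0$ and $1$. The list does not depend on the graphons, and no smoothness, rank or block structure is assumed. In contrast, the tree densities of a graphon, even taken all together, do not distinguish a regular graphon from a constant. We deduce a consistent two-sample test that keeps one number per graph. For weighted graphs with additive noise the answer is the opposite: no finite list of trees suffices, unless the weights are first rounded at random.
\end{abstract}

\maketitle

\section{Introduction}

A common way to classify networks is to replace each of them by the densities of a few small graphs, called motifs. Haupt, Khatami, Schultz and Tran, \cite{HKST}, studied this method when each class is generated by a graphon. They bounded the cut distance of two graphons from below by the Wasserstein distance between the empirical \emph{distributions} of a motif density in the two classes. As they point out, the resulting test is not conclusive: nothing is claimed when the distributions agree.

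One might expect that no fixed list of motifs can give a conclusive test. Graphons form an infinite-dimensional space, and finitely many densities do not determine a point in it. But a distribution contains more than its mean. The question we address is whether one can keep the motifs fixed, let only the graphs grow, and still recover the whole graphon.

\subsection{Contributions}

We show that one can, for all graphons bounded away from $0$ and $1$, and that trees are enough (cf.\ Theorem \ref{thm:main1}). There is an absolute constant $m$ such that any two inequivalent graphons of this kind give different joint laws to the counts of trees on at most $m$ nodes, at every sufficiently large sample size $k$. These counts occupy $O(\log k)$ bits and are computed by a bounded number of matrix--vector products. Their laws nevertheless determine the triangle density, the spectrum and every other invariant of the graphon.

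We then turn to the weighted model of \cite{HKST}. For every $m$ we construct two inequivalent graphons whose weighted samples have exactly the same joint law of degree sequence and tree densities up to order $m$, for every $k$ (cf.\ Theorem \ref{thm:main2}). Rounding the weights at random removes this obstruction and gives a consistent test (cf.\ \S\ref{sec:application}).

These results concern identifiability. The constant $m$ and the sample sizes produced by our proof are far too large for practical use.

\subsection{Related Literature}

The densities of all motifs determine a graphon, \cite{BCLSV,Lovasz}. Graphons determined by finitely many densities are called finitely forcible. They form a meagre set, \cite{LS}, although every graphon is contained in one, \cite{CKM}. The densities of all trees determine only the fractional isomorphism class, \cite{GR}, which is also what message-passing networks see in the graphon limit, \cite{BLHVM}. Recent examples of models that motifs of bounded order cannot identify are given in \cite{DC}.

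The closest earlier work concerns a question of S\'os from 2012: do the laws of the number of \emph{edges} in samples of all sizes determine a graphon? Alon, Sliacan, Cs\'oka, and Fox, {\L}uczak and S\'os treated constant graphons. Cooley, Kang and Pikhurko, \cite{CKP}, who describe this history, treated several families of two-block graphons. In these results the competing graphon is arbitrary. The authors of \cite{CKP} remark that they know of no family of parameters, substantially smaller than the densities of all connected graphs, that determines every graphon. Theorem \ref{thm:main1} gives such a family within the class of graphons bounded away from $0$ and $1$. On that class it answers the question of S\'os positively once the edge is replaced by a finite list of trees. It makes no claim about the edge alone.

Limit laws for motif counts are studied in \cite{BCJ,CDB}, and two-sample tests for unaligned graphs in \cite{Dan}. Our argument uses the exact law at a finite sample size. Two of its devices come from the theory of finite forcibility, \cite{LS,CKM}: constraints are imposed by sums of squares, and parts of a graph are recognised by polynomials in their degrees. The pair of Clifford modules in Theorem \ref{thm:main2} is familiar from isoparametric hypersurfaces, \cite{FKM}, and isospectral manifolds, \cite{Gordon}.

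\subsection{Organization}

Notation is fixed in \S\ref{sec:background}. The theorems are stated in \S\ref{sec:main} and applied to testing in \S\ref{sec:application}. They are proved in the appendix.

\section{Background}\label{sec:background}

A graphon is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. Any standard atomless probability space may replace the unit interval as the latent space. The random graph $\G(k,W)$ on $[k]$ is obtained by drawing independent uniform latent variables $\xi_1,\dots,\xi_k$ and joining each pair $u\ne u'$ independently with probability $W(\xi_u,\xi_{u'})$. For a graph $F$ on $[v]$ we put
\[
p(F,W)=\P[\G(v,W)=F].
\]
We write $t(F,W)$ for the homomorphism density and $\delta_\Box$ for the cut distance, and call $U$ and $W$ equivalent if $\delta_\Box(U,W)=0$. For $0<\eta<\frac12$, let $\mathcal B_\eta$ be the set of graphons with values in $[\eta,1-\eta]$.

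We use three standard facts, \cite[Chapters 9 and 10]{Lovasz}. First, the space of graphons is compact in $\delta_\Box$, and hence so is its affine image $\mathcal B_\eta$. Secondly, $t(F,\cdot)$ and $p(F,\cdot)$ are continuous. Thirdly, the Inverse Counting Lemma gives for every $\varepsilon>0$ some $v\ge2$ and $\varepsilon'>0$ such that
\begin{equation}\label{eq:inverse}
|p(F,U)-p(F,W)|\le\varepsilon'\text{ for all $F$ on $[v]$}
\quad\Longrightarrow\quad \delta_\Box(U,W)<\varepsilon .
\end{equation}

\subsection{Decorated graphons}

As in \cite{HKST}, a decorated graphon assigns a probability measure on $[0,1]$ to each pair of latent values. Its sample is the weighted graph whose weights, given the latent variables, are drawn independently from these measures. The means of the measures form its \emph{expectation graphon}. In the \emph{$\nu$-noisy graphon} with expectation $W$, the weight of $uu'$ is $W(\xi_u,\xi_{u'})$ plus an independent error with a fixed centred law $\nu$. All adjacency matrices have zero diagonal.

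\subsection{Tree Profiles}

For a graph $G$ on $k$ nodes, weighted or not, with adjacency matrix $A$, put
\[
t(T,G)=k^{-|V(T)|}\sum_{\phi\colon V(T)\to V(G)}\ \prod_{ij\in E(T)}A_{\phi(i)\phi(j)} .
\]
The \emph{tree profile} $\tau_m(G)$ is the vector of the numbers $t(T,G)$, where $T$ runs over the trees with at most $m$ nodes.

\section{Trees for Classification: Main Results}\label{sec:main}

\begin{restatable}{theorem}{mainone}\label{thm:main1}
There is an absolute constant $m$ with the following property. For all $\eta\in(0,\frac12)$ and $\varepsilon>0$ there is $k_0$ such that, whenever $k\ge k_0$ and $U,W\in\mathcal B_\eta$ satisfy $\delta_\Box(U,W)\ge\varepsilon$, the random vectors
\[
\tau_m(\G(k,U))\qquad\text{and}\qquad\tau_m(\G(k,W))
\]
have different laws. In particular, two graphons bounded away from $0$ and $1$ are equivalent if these laws agree for infinitely many $k$.
\end{restatable}

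The point is that $m$ depends on neither $\varepsilon$ nor $\eta$. The proof gives a reconstruction formula. For each graph $F$, however large, we exhibit two linear functionals of the law of $\tau_m(\G(k,W))$ whose ratio approximates $p(F,W)$ uniformly on $\mathcal B_\eta$.

The idea is to surround a copy of $F$ by a large auxiliary structure which allows small trees to locate the copy and to read its edges as the digits of one integer. The probability of this structure is then a function of the law of $\tau_m$. The difficulty is that the structure prescribes many adjacencies at the nodes of $F$, and this biases their latent variables by exponentially large factors. We cancel the bias by inclusion--exclusion over the auxiliary nodes at which adjacencies are prescribed. For this, trees must be able to tell these nodes from the others, while the two kinds of node must have comparable probabilities. We let their degrees into a large independent set differ by $k^{0.4}$. This is large enough for the first purpose, and it is below the random fluctuation of a degree, which is enough for the second.

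The argument depends on the entries of the adjacency matrix being integers. The next theorem shows that the conclusion fails for weighted graphs.

\begin{restatable}{theorem}{maintwo}\label{thm:main2}
For every $m$ there are $W_+,W_-\in\mathcal B_{1/4}$ with $\delta_\Box(W_+,W_-)>0$ such that the following holds. For every $k$ and every centred law $\nu$ on $[-\frac14,\frac14]$, the joint law of $\tau_m$ and the degree sequence is the same for the $k$-samples of the $\nu$-noisy graphons with expectations $W_+$ and $W_-$.
\end{restatable}

Thus no classifier built on these features does better than guessing on this pair, whatever the number and the size of the graphs.

\section{An Application: A Consistent Two-Sample Test}\label{sec:application}

Take $m$ from Theorem \ref{thm:main1}. For the trees $T$ with at most $m$ nodes, fix positive numbers $c_T$ that sum to $1$ and are linearly independent over $\mathbb Q$. Given a graph $G$ with weights in $[0,1]$, let $\widehat G$ contain each edge independently with probability equal to its weight. If $G$ is unweighted then $\widehat G=G$. Define the score
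\[
\sigma(G)=\sum_T c_T\,t(T,\widehat G)\in[0,1].
\]
Draw $n$ independent graphs on $k$ nodes from each of two decorated graphons with expectation graphons $U,W\in\mathcal B_\eta$. The noise is arbitrary and may depend on the latent variables. Let $\bar\sigma$ and $\bar\sigma'$ be the two empirical distributions of the scores, and let $\W$ be the Wasserstein distance on $[0,1]$.

\begin{corollary}
Let $k\ge k_0(\eta,\varepsilon)$. There is $\gamma=\gamma(\eta,\varepsilon,k)>0$ such that, with probability at least $1-4e^{-n\gamma^2/8}$,
\[
\W(\bar\sigma,\bar\sigma')<\gamma/2\ \text{ if }\delta_\Box(U,W)=0,
\qquad
\W(\bar\sigma,\bar\sigma')>\gamma/2\ \text{ if }\delta_\Box(U,W)\ge\varepsilon .
\]
\end{corollary}

\begin{proof}
The rounded samples have laws $\G(k,U)$ and $\G(k,W)$. Their tree densities are rational, so the score determines $\tau_m$. The distance $\W$ between the two laws of the score is continuous in $(U,W)$, and it vanishes if $\delta_\Box(U,W)=0$. By Theorem \ref{thm:main1} it is positive on the compact set of pairs with $\delta_\Box(U,W)\ge\varepsilon$. Let $\gamma$ be a positive lower bound on that set.

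On $[0,1]$, the distance $\W$ is at most the uniform distance between distribution functions. By the Dvoretzky--Kiefer--Wolfowitz inequality, \cite{Massart}, each empirical distribution is therefore at distance less than $\gamma/4$ from its law, except with probability at most $2e^{-n\gamma^2/8}$.
\end{proof}

\section{Conclusion}

A fixed list of trees suffices to identify a graphon bounded away from $0$ and $1$, provided one keeps the whole distribution of their counts. This makes a test of the kind proposed in \cite{HKST} conclusive. We have not determined the smallest admissible $m$. We also do not know whether some finite list of motifs works when one or both graphons may approach $0$ or $1$.

\begin{thebibliography}{99}

\bibitem{BCJ} B.~B. Bhattacharya, A.~Chatterjee and S.~Janson. Fluctuations of subgraph counts in graphon based random graphs. arXiv:2104.07259.

\bibitem{BLHVM} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar and C.~Morris. Fine-grained expressivity of graph neural networks. \emph{NeurIPS}, 2023.

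\bibitem{BCLSV} C.~Borgs, J.~T. Chayes, L.~Lov\'asz, V.~T. S\'os and K.~Vesztergombi. Convergent sequences of dense graphs I. \emph{Adv. Math.} 219, 2008.

\bibitem{CDB} A.~Chatterjee, S.~Dan and B.~B. Bhattacharya. Higher-order graphon theory: fluctuations, degeneracies, and inference. arXiv:2404.13822.

\bibitem{CKP} O.~Cooley, M.~Kang and O.~Pikhurko. On a question of Vera T. S\'os about size forcing of graphons. \emph{Acta Math. Hungar.}, 2022. arXiv:2103.09114.

\bibitem{CKM} J.~W. Cooper, D.~Kr\'al' and T.~L. Martins. Finitely forcible graph limits are universal. \emph{Adv. Math.} 340, 2018.

\bibitem{Dan} S.~Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

\bibitem{DC} S.~H. Dharmawan and P.~Chin. Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, third edition. Wiley, 1968.

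\bibitem{FKM} D.~Ferus, H.~Karcher and H.-F. M\"unzner. Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177, 1981.

\bibitem{Gordon} C.~S. Gordon. Isospectral closed Riemannian manifolds which are not locally isometric. \emph{J. Differential Geom.} 37, 1993.

\bibitem{GR} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42, 2022.

\bibitem{HKST} A.~Haupt, M.~Khatami, T.~Schultz and N.~M. Tran. Classification on large networks: a quantitative bound via motifs and graphons. arXiv:1710.08878.

\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{LS} L.~Lov\'asz and B.~Szegedy. Finitely forcible graphons. \emph{J. Combin. Theory Ser. B} 101, 2011.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

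\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main1}}

\mainone*

\subsection{Auxiliary Results}

A \emph{marked graph} $\bG=(G,X_1,\dots,X_r)$ is an unweighted graph with a list of node sets, called marks. Let $A$ be its adjacency matrix and $J$ the all-ones matrix. A \emph{feature} is a formula for a real function on the nodes. Features and their \emph{sizes} are defined recursively.
\begin{itemize}
\item Real constants and the indicators $\one_{X_i}$ have size $0$.
\item A linear combination of features has the largest of their sizes.
\item A pointwise product of features has the sum of their sizes.
\item If $f$ has size $p$, then $Af$ and $Jf$ have size $p+1$.
\end{itemize}
The coefficients are arbitrary, and in particular they may depend on $k$. Write $\langle f\rangle=\sum_u f(u)$, and write $\bG\equiv_p\bG'$ if $\langle f\rangle$ has the same value in $\bG$ and $\bG'$ for every feature of size at most $p$.

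By induction, each such $\langle f\rangle$ is a linear combination of \emph{forest counts}. A forest count is the number of homomorphisms from a forest with at most $p+1$ nodes, where each node is required to land in some specified marks. Conversely, each forest count is $\langle f\rangle$ for a feature of size at most $p$. Without marks, forest counts are products of tree counts. So for unmarked graphs on $k$ nodes,
\begin{equation}\label{eq:profile}
\tau_m(G)=\tau_m(G')\quad\Longrightarrow\quad G\equiv_{m-1}G'.
\end{equation}

The first lemma says that an approximate description of a set is as good as a mark. We use the polynomial $P(t)=3t^2-2t^3$. Since $P(1-t)=1-P(t)$,
\begin{equation}\label{eq:sharpen}
|P(t)-b|\le5|t-b|^2\qquad\text{for }b\in\{0,1\},\ |t-b|\le1 .
\end{equation}

\begin{lemma}\label{lem:mark}
For every $p$ there are $p'$ and $k_1$ with the following property. Let $\bG\equiv_{p'}\bG'$ have $k\ge k_1$ nodes, and let $X\subseteq V(G)$. Suppose that a feature $f$ of size at most $23$ satisfies $\|f-\one_X\|_\infty\le k^{-1/20}$ in $\bG$. Then there is $X'\subseteq V(G')$ with $(\bG,X)\equiv_p(\bG',X')$.
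\end{lemma}

\begin{proof}
Choose $j$ with $2^j\ge40(p+3)$, and let $g$ be obtained from $f$ by applying $P$ a total of $j$ times. Its size is at most $s=23\cdot3^j$. Put $p'=p+(p+4)s$. For large $k$, \eqref{eq:sharpen} gives
\[
\|g-\one_X\|_\infty\le(5k^{-1/20})^{2^j}\le k^{-p-3}\qquad\text{in }\bG .
\]
Hence $\langle g^2(1-g)^2\rangle\le4k^{-2p-5}$ in $\bG$, and therefore also in $\bG'$. As $\max(|g|,|1-g|)\ge\frac12$, every value of $g$ in $\bG'$ is within $4k^{-p-5/2}\le k^{-p-2}$ of $0$ or $1$. Let $X'$ be the set where it is close to $1$.

Consider a forest count with at most $p+1$ nodes that may use the new mark. It is a sum of at most $k^{p+1}$ products of zeros and ones. Replace each indicator of the new mark by $g$. In either graph this changes the count by at most
\[
k^{p+1}\bigl((1+k^{-p-2})^{p+1}-1\bigr)<\tfrac12 .
\]
The modified count is $\langle h\rangle$ for a feature $h$ of size at most $p+(p+1)s$ that does not use the new mark. So it is the same in both graphs. The two original counts are thus integers at distance less than $1$.
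\end{proof}

\begin{lemma}\label{lem:digits}
Let $n_1,\dots,n_v$ be positive integers with $n_i\ge3(n_1+\dots+n_{i-1})^2$ for all $i$.
\begin{enumerate}
\item Any $v$ nonnegative integers with the same sum and the same sum of squares are a permutation of $n_1,\dots,n_v$.
\item A graph $F$ on $[v]$ is determined by $\sum_{ij\in E(F)}n_in_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $v=1$ is clear. Otherwise put $n=n_v$ and $r=n_1+\dots+n_{v-1}\ge1$. The sum of squares $Q$ satisfies $n^2\le Q\le n^2+r^2<(n+1)^2$. So the largest of the given integers, say $x$, is at most $n$. Also $Q\le x(n+r)$, so $x\ge n-r\ge(n+r)/2$. If $x\le n-1$, then
\[
Q\le x^2+(n+r-x)^2\le(n-1)^2+(r+1)^2<n^2,
\]
because $(r+1)^2\le4r^2<2n-1$. Hence $x=n$. Remove it and use induction.

(2) Order the pairs $i<j$ first by $j$ and then by $i$. The products preceding $n_in_j$ sum to at most
\[
(n_1+\dots+n_{j-1})^2+n_j(n_1+\dots+n_{i-1})<n_j+n_j(n_i-1)=n_in_j .
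\]
So different sets of pairs have different sums.
\end{proof}

For $a\ge1$ put $\kappa_a(j)=(-1)^{j-a}\binom{j-1}{a-1}$ if $j\ge a$, and $\kappa_a(j)=0$ if $j<a$. Note that $|\kappa_a(j)|\le2^j$. The next lemma is the classical inclusion--exclusion formula for the occurrence of at least $a$ events.

\begin{lemma}[{\cite[Section IV.5]{Feller}}]\label{lem:sieve}
Let $(Y_s)_{s\in\Sigma}$ be finitely many independent Bernoulli variables with means $p_s$. Then
\[
\sum_{R\subseteq\Sigma}\kappa_a(|R|)\prod_{s\in R}p_s=\P\Bigl[\sum_{s\in\Sigma}Y_s\ge a\Bigr].
\]
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $N$ be sufficiently large in terms of $\eta$. Let $Y$ be a sum of $N$ independent Bernoulli variables with means in $[\eta,1-\eta]$. For all integers $d$ and $0\le\Delta\le2N^{0.4}$,
\[
\bigl|\P[Y=d+\Delta]-\P[Y=d]\bigr|\le\tfrac14\P[Y=d]+N^{-3}.
\]
\end{lemma}

\begin{proof}
Generate a summand with mean $p$ by using a fair coin with probability $2\eta$, and otherwise a coin with mean $(p-\eta)/(1-2\eta)$. Condition on which coins are fair and on the outcomes of the others. Then $Y$ is a constant plus a $\Bin(N',\frac12)$ variable, and $N'\ge\eta N$ except with probability exponentially small in $N$.

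Suppose $N'\ge\eta N$, and put $b(j)=\P[\Bin(N',\frac12)=j]$. If $|j-N'/2|\le N^{0.55}$, then
\[
\frac{b(j+\Delta)}{b(j)}=\prod_{i=j}^{j+\Delta-1}\frac{N'-i}{i+1}
=\bigl(1+O(N^{-0.45})\bigr)^{\Delta}=1+O(N^{-0.05}).
\]
Otherwise $b(j)$ and $b(j+\Delta)$ are both at most $\exp(-N^{0.1}/2)$, by Hoeffding's inequality. Averaging over the conditioning proves the lemma.
\end{proof}

\subsection{Events Determined by the Tree Profile}

Fix $\eta$, an integer $v\ge2$ and $\theta\in(0,\frac1{10})$. Choose integers $a_i\le L_i$ successively for $i=0,\dots,v$ as follows. Put $a_0=a_1=1$ and $a_i=3(L_1+\dots+L_{i-1})^2$ for $i\ge2$, and take $L_i$ so large that
\begin{equation}\label{eq:Li}
\P[\Bin(L_i,\eta^{v+2})\ge a_i]\ge1-\frac{\theta}{v+1}.
\end{equation}
Put $L=1+L_0+\dots+L_v$. From now on $k$ is sufficiently large in terms of $\eta,v,\theta$, and implied constants depend only on these three numbers. Put
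\[
M=\lfloor k^{0.8}\rfloor,\qquad a_*=\lceil k^{0.7}\rceil,\qquad
\Delta=\lfloor k^{0.4}\rfloor,\qquad N=k-M-L-v,
\]
and let $\mathcal D$ be the set of integers in $[\eta N/2,(1-\eta/2)N]$.

\begin{definition}
A \emph{type} consists of a graph $F$ on $[v]$ and integers $d\in\mathcal D$, $n_*\in[a_*,M]$ and $n_i\in[a_i,L_i]$ for $0\le i\le v$. A \emph{placement} of this type consists of
\begin{itemize}
\item a partition $[k]=I\sqcup B\sqcup S\sqcup C$ with sizes $N,M,L,v$;
\item a subset $K\subseteq B$ of size $n_*$;
\item a node $s_0\in S$ and disjoint sets $R_0,\dots,R_v\subseteq S\setminus\{s_0\}$ with $|R_i|=n_i$;
\item an enumeration $c_1,\dots,c_v$ of $C$.
\end{itemize}
Put $R=R_0\cup\dots\cup R_v$. A graph on $[k]$ \emph{conforms} to the placement if the following hold.
\begin{enumerate}
\item[(a)] There are no edges inside $I$.
\item[(b)] Every node of $S$ is adjacent to all of $I\cup B$. The edges inside $S$ are exactly those between $s_0$ and $R$.
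\item[(c)] Every node of $B\setminus K$ has exactly $d$ neighbours in $I$. Every node of $K$ has exactly $d+\Delta$ neighbours in $I$ and none in $C$.
\item[(d)] The nodes of $R_0$ have no neighbours in $C$. For $i\ge1$, every node of $R_i$ has neighbourhood $C\setminus\{c_i\}$ in $C$.
\item[(e)] The nodes $c_i$ and $c_j$ are adjacent if and only if $ij\in E(F)$.
\end{enumerate}
\end{definition}

All other adjacencies are unrestricted. This includes those inside $B$ and those between $C$ and $I\cup(B\setminus K)\cup(S\setminus R)$.

\begin{lemma}\label{lem:visible}
There is an absolute constant $m$ such that the following holds for all large $k$ and every type.
\begin{enumerate}
\item A graph conforms to at most one placement of this type.
\item If $G$ conforms to a placement of this type and $G'$ is a graph on $[k]$ with $\tau_m(G')=\tau_m(G)$, then $G'$ conforms to a placement of this type.
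\end{enumerate}
Consequently, the probability that $\G(k,W)$ conforms to a given placement is a linear functional of the law of $\tau_m(\G(k,W))$, and this functional does not depend on $W$.
\end{lemma}

\begin{proof}
Let $G$ conform to a placement. We recover the placement from $G$ by features whose coefficients depend only on the type and on the parameters fixed above.

\emph{Step 1: finding $S$.} Put $\alpha=d/N\in[\eta/2,1-\eta/2]$ and define
\begin{gather*}
f_1=\frac{A\one}{N},\qquad f_2=P\bigl(P(1-f_1/\alpha)\bigr),\qquad f_3=Af_2,\\
f_4=\frac{f_3(f_3-d)}{(d+\Delta)\Delta},\qquad
f_5=\frac{Af_4}{n_*}\cdot\frac{f_1(f_1-\alpha)}{1-\alpha}.
\end{gather*}
These features use no marks and have sizes $1,9,10,20,23$. Up to an error $O(k^{-0.2})$, the feature $f_1$ equals $0$ on $I$, $\alpha$ on $B$ and $1$ on $S$. It is $O(1)$ on $C$. By \eqref{eq:sharpen},
\begin{equation}\label{eq:f2}
f_2=\one_I+O(k^{-0.8})\ \text{ on }I\cup B,\qquad f_2=O(1)\ \text{ on }S\cup C .
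\end{equation}
Recall that $|S\cup C|=O(1)$ and that a node of $I$ has only $O(k^{0.8})$ neighbours. We obtain the following values.
\[
\begin{array}{c|cccc}
 & I & B\setminus K & K & S\cup C\\ \hline
f_3 & O(1) & d+O(k^{0.2}) & d+\Delta+O(k^{0.2}) & O(k)\\
f_4 & O(k^{-0.4}) & O(k^{-0.2}) & 1+O(k^{-0.2}) & O(k^{0.6})
\end{array}
\]
Each column contributes $O(k^{0.6})$ to $\sum_u|f_4(u)-\one_K(u)|$. Since $n_*\ge k^{0.7}$,
\[
\frac{Af_4}{n_*}=\frac{A\one_K}{n_*}+O(k^{-0.1})
\]
at every node. The main term lies in $[0,1]$. It equals $1$ on $S$ and $0$ on $C$. The second factor of $f_5$ is $O(k^{-0.2})$ on $I\cup B$, is $1+O(k^{-0.2})$ on $S$, and is $O(1)$ on $C$. Hence
\[
\|f_5-\one_S\|_\infty=O(k^{-0.1}).
\]

\emph{Step 2: finding the other sets.} Put $\bar A=J-A$ and $\rho=|R|\ge3$. By (b), the feature $b=\one_S\cdot A\one_S$ equals $\rho$ at $s_0$, $1$ on $R$ and $0$ elsewhere. Conditions (b)--(d) and \eqref{eq:f2} give, in this order,
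\begin{align*}
\one_{\{s_0\}}&=\frac{b(b-1)}{\rho(\rho-1)},\\
\one_R&=\frac{b(\rho-b)}{\rho-1},\\
\one_{R_0}&=\one_R\cdot\frac{\bar A(1-\one_S)-1}{v-1},\\
\one_C&=(1-\one_S)\cdot\frac{\bar A\one_{R_0}}{n_0},\\
\one_I&=(1-\one_S-\one_C)\cdot f_2+O(k^{-0.8}),\\
\one_K&=(1-\one_S-\one_C-\one_I)\cdot\frac{A\one_I-d}{\Delta}.
\end{align*}
So for large $k$ the indicator of each of the seven sets $S,\{s_0\},R,R_0,C,I,K$ is within $k^{-1/20}$ of a feature of size at most $23$ that uses only the preceding sets as marks. In particular these sets are determined by $G$ and the type.

The feature $\ell=\one_C\cdot\bar A(\one_R-\one_{R_0})$ takes the distinct values $\ell(c_i)=n_i$ on $C$. This determines each $c_i$, and then $R_i$ is the set of non-neighbours of $c_i$ in $R\setminus R_0$. This proves (1).

\emph{Step 3: passing to $G'$.} Start with $p=3$, apply the map $p\mapsto p'$ of Lemma \ref{lem:mark} seven times, and let $m-1$ be the result. This $m$ is an absolute constant. Suppose $\tau_m(G)=\tau_m(G')$. By \eqref{eq:profile} and seven applications of Lemma \ref{lem:mark}, we can equip $G'$ with seven marks so that the marked graphs satisfy $\bG\equiv_3\bG'$.

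Corresponding Boolean combinations of marks have equal sizes in the two graphs. So the marks of $G'$ have the required sizes, inclusions and disjointness. We use the same letters for them, with $B$ the complement of $I\cup S\cup C$. For any two Boolean combinations $X,Y$ and any constant $c$, the sum
\[
\langle\one_X\cdot(A\one_Y-c)^2\rangle
\]
is also the same in both graphs. Hence every statement of the form ``each node of $X$ has exactly $c$ neighbours in $Y$'' passes from $G$ to $G'$. This gives (a), (b), (c) and the first part of (d) in $G'$. It also shows that each node of $R\setminus R_0$ has exactly one non-neighbour in $C$.

Finally, $\langle\ell\rangle$, $\langle\ell^2\rangle$ and $\langle\ell\cdot A\ell\rangle$ agree in the two graphs. The numbers $n_1,\dots,n_v$ satisfy the hypothesis of Lemma \ref{lem:digits}, by the choice of the $a_i$. By its first part, the set $C$ in $G'$ can be enumerated so that $\ell(c_i)=n_i$. Let $R_i$ be the set of non-neighbours of $c_i$ in $R\setminus R_0$. Then $|R_i|=n_i$ and (d) holds. The number $\langle\ell\cdot A\ell\rangle$ is twice the sum of $n_in_j$ over the edges $c_ic_j$, so the second part of Lemma \ref{lem:digits} gives (e). This proves (2).

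By (2), the event that $\G(k,W)$ conforms to some placement of a given type has the form $\{\tau_m\in\mathcal A\}$, where $\mathcal A$ does not depend on $W$. By (1), it is the disjoint union of the events for the individual placements. These have equal probabilities, since the law of $\G(k,W)$ is invariant under relabelling. So each has probability $\P[\tau_m\in\mathcal A]$ divided by the number of placements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main1}}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Take $m$ from Lemma \ref{lem:visible}. Given $\varepsilon$, take $v$ and $\varepsilon'$ from \eqref{eq:inverse}, and choose $\theta\in(0,\frac1{10})$ with
\[
\Bigl(\frac{1+3\theta}{1-3\theta}\Bigr)^2\le1+\varepsilon' .
\]
We use the parameters of the previous subsection. Fix $I,B,S,C$, the node $s_0$, the enumeration of $C$, and a partition $S\setminus\{s_0\}=S_0\sqcup\dots\sqcup S_v$ with $|S_i|=L_i$.

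For $K\subseteq B$ and $\mathbf R=(R_0,\dots,R_v)$ with $R_i\subseteq S_i$, let $\mathcal E(F,d,K,\mathbf R)$ be the event that $\G(k,W)$ satisfies (a)--(e). Define
\begin{equation}\label{eq:Z}
Z_F(W)=\sum_{d\in\mathcal D}\sum_{K}\sum_{\mathbf R}
\frac{\kappa_{a_*}(|K|)}{2^{|K|}}
\Bigl(\prod_{i=0}^v\kappa_{a_i}(|R_i|)\,\eta^{|R_i|}\Bigr)
\P[\mathcal E(F,d,K,\mathbf R)] .
\end{equation}
A coefficient is nonzero only if $|K|\ge a_*$ and $|R_i|\ge a_i$ for all $i$, in which case the sets form a placement of some type. By Lemma \ref{lem:visible}, $Z_F(W)$ is therefore determined by the law of $\tau_m(\G(k,W))$.

We claim that for every $W\in\mathcal B_\eta$ there is a number $z(W)>0$, independent of $F$, such that
\begin{equation}\label{eq:claim}
(1-3\theta)\,z(W)\,p(F,W)\le Z_F(W)\le(1+3\theta)\,z(W)\,p(F,W).
\end{equation}

\emph{Step 1: factorisation.} Condition on the latent variables $\xi$ of $I\cup S\cup C$, but not on those of $B$. We use the following conditional probabilities.
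\begin{itemize}
\item $\omega>0$ is the probability that $I$ and $S$ are independent sets and that all edges between them are present.
\item $p_F$ is the probability of (e). It depends only on $\xi_C$, and $\E[p_F]=p(F,W)$.
\item For $s\in S_i$, $\pi_s\in[\eta^v,1]$ is the probability that $s$ has the neighbourhood in $C$ which (d) prescribes for $R_i$.
\end{itemize}
For $y\in[0,1]$, let $\beta_y(d)$ be the probability that independent Bernoulli variables with means $W(y,\xi_u)$, $u\in I$, sum to $d$. Put
\begin{align*}
q(d)&=\int_0^1\beta_y(d)\prod_{s\in S}W(y,\xi_s)\dd y,\\
\tilde q(d)&=\int_0^1\beta_y(d+\Delta)\prod_{s\in S}W(y,\xi_s)\prod_{c\in C}\bigl(1-W(y,\xi_c)\bigr)\dd y .
\end{align*}
These are the probabilities that one node of $B\setminus K$, respectively of $K$, satisfies its conditions in (b) and (c). No condition involves an edge inside $B$, so the nodes of $B$ contribute independently. Thus
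\begin{equation}\label{eq:factor}
\P[\mathcal E(F,d,K,\mathbf R)\mid\xi]
=\omega\,p_F\,q(d)^{M-|K|}\,\tilde q(d)^{|K|}
\prod_{s\in R}\frac{W(\xi_s,\xi_{s_0})\,\pi_s}{1-W(\xi_s,\xi_{s_0})}.
\end{equation}
The factors $\pi_s$ and $\tilde q(d)$ depend on $\xi_C$, whereas $\omega$ and $q(d)$ do not. Inserting \eqref{eq:factor} in \eqref{eq:Z}, we get
\[
Z_F(W)=\E\Bigl[\omega\,p_F\,\Phi\sum_{d\in\mathcal D}\Psi_d\Bigr],
\]
where
\begin{gather*}
\Phi=\prod_{i=0}^v\ \sum_{R_i\subseteq S_i}\kappa_{a_i}(|R_i|)\prod_{s\in R_i}p_s,
\qquad p_s=\frac{\eta\,W(\xi_s,\xi_{s_0})\,\pi_s}{1-W(\xi_s,\xi_{s_0})},\\
\Psi_d=\sum_{K\subseteq B}\kappa_{a_*}(|K|)\,q(d)^{M-|K|}\Bigl(\frac{\tilde q(d)}2\Bigr)^{|K|}.
\end{gather*}
The estimates below are uniform in $\xi$ and in $W\in\mathcal B_\eta$.

\emph{Step 2: the sum over $\mathbf R$.} We have $\eta^{v+2}\le p_s\le1$. By Lemma \ref{lem:sieve} and \eqref{eq:Li}, each factor of $\Phi$ lies in $[1-\theta/(v+1),1]$. Hence
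\begin{equation}\label{eq:Phi}
1-\theta\le\Phi\le1 .
\end{equation}

\emph{Step 3: the sum over $d$ and $K$.} Put $Q=\sum_{d\in\mathcal D}q(d)^M$. Chebyshev's inequality gives $\sum_{d\in\mathcal D}\beta_y(d)\ge\frac12$ for every $y$. Since $|\mathcal D|\le N$, some $d\in\mathcal D$ has $q(d)\ge\eta^L/(2N)$, and so
\begin{equation}\label{eq:Q}
Q\ge\bigl(\eta^L/(2N)\bigr)^M .
\end{equation}
By Lemma \ref{lem:shift} and the definitions,
\[
|q(d+\Delta)-q(d)|\le\tfrac14q(d)+N^{-3},\qquad
\eta^vq(d+\Delta)\le\tilde q(d)\le q(d+\Delta).
\]

Suppose first that $q(d)\ge N^{-2}$. Then $q(d+\Delta)/q(d)\in[\frac12,2]$, so $r=\tilde q(d)/(2q(d))$ lies in $[\eta^v/4,1]$. Lemma \ref{lem:sieve} gives
\[
\Psi_d=q(d)^M\,\P[\Bin(M,r)\ge a_*].
\]
As $a_*/M\to0$, we get $|\Psi_d-q(d)^M|\le\theta\,q(d)^M$ for large $k$.

Suppose next that $q(d)<N^{-2}$. Then $\tilde q(d)\le2N^{-2}$, and $|\kappa_{a_*}(j)|\le2^j$ gives
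\[
|\Psi_d|\le\bigl(q(d)+\tilde q(d)\bigr)^M\le(3N^{-2})^M .
\]
The sum of $|\Psi_d-q(d)^M|$ over all such $d$ is at most $2N(3N^{-2})^M$. By \eqref{eq:Q}, this is at most $\theta Q$ for large $k$. Together, the two cases yield
\begin{equation}\label{eq:Psi}
\Bigl|\sum_{d\in\mathcal D}\Psi_d-Q\Bigr|\le2\theta Q .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:Phi} and \eqref{eq:Psi}, the ratio of $Z_F(W)$ to $\E[\omega Q\,p_F]$ lies in $[1-3\theta,1+3\theta]$. The variable $\omega Q$ depends only on the latent variables of $I\cup S$, so it is independent of $p_F$. This proves \eqref{eq:claim} with $z(W)=\E[\omega Q]$.

Summing \eqref{eq:claim} over all graphs on $[v]$ and dividing, we obtain the reconstruction formula
\[
\frac{1-3\theta}{1+3\theta}\,p(F,W)\le\frac{Z_F(W)}{\sum_{F'}Z_{F'}(W)}\le\frac{1+3\theta}{1-3\theta}\,p(F,W).
\]
If $U,W\in\mathcal B_\eta$ give the same law to $\tau_m$ at sample size $k$, then the middle term is the same for both. Hence $p(F,U)$ and $p(F,W)$ differ by a factor of at most $1+\varepsilon'$ for every $F$ on $[v]$, and $\delta_\Box(U,W)<\varepsilon$ by \eqref{eq:inverse}. All requirements on $k$ depended only on $\eta,v,\theta$, and so only on $\eta$ and $\varepsilon$.
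\end{proof}

\section{Proof of Theorem \ref{thm:main2}}

\maintwo*

\subsection{Auxiliary Results}

Let $r\ge5$ with $r\equiv1\pmod4$, and put $s=2^r$.

\begin{lemma}\label{lem:clifford}
There are linear maps $x\mapsto B^\pm(x)=\sum_{i=1}^rx_iB_i^\pm$ from $\R^r$ to the traceless symmetric $s\times s$ matrices with the following properties.
\begin{enumerate}
\item $B^\pm(x)^2=|x|^2\,\mathrm{Id}$.
\item For every unit vector $e$ there is an orthogonal matrix $O$ such that $O^{\top}B^+(x)O=B^-(x)$ for all $x\perp e$.
\item $\tr(B^-_{i_1}\cdots B^-_{i_r})=0$ for all $i_1,\dots,i_r$, whereas $\tr(B^+_1\cdots B^+_r)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. The matrices
\[
\Gamma_i=Z^{\otimes(i-1)}\otimes X\otimes\mathrm{Id}_2^{\otimes(r-1-i)},\qquad 1\le i<r,
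\]
are symmetric and orthogonal, and they anticommute. Since $4$ divides $r-1$, the same remains true after adding $\Gamma_r=\Gamma_1\cdots\Gamma_{r-1}$. Each $\Gamma_i$ is traceless because it anticommutes with an invertible matrix.

Put $\Gamma(x)=\sum_ix_i\Gamma_i$ and $B^\pm(x)=\Gamma(x)\oplus(\pm\Gamma(x))$. Then (1) holds. For (2) take $O=\mathrm{Id}\oplus\Gamma(e)$, using that $\Gamma(e)$ anticommutes with $\Gamma(x)$ when $x\perp e$. Property (3) holds because $r$ is odd and $\Gamma_1\cdots\Gamma_r=\mathrm{Id}$.
\end{proof}

We define $W_\pm$ on a latent space with three parts of mass $\frac13$:
\[
\Omega_0=\mathbb S^{r-1}\times\mathbb S^{s-1},\qquad
\Omega_1=\mathbb S^{r-1},\qquad\Omega_2=\mathbb S^{s-1}.
\]
The measure is uniform on $\Omega_1$ and $\Omega_2$. On $\Omega_0$ it has density $1+z^{\top}B^\pm(x)z$ relative to the uniform measure. By Lemma \ref{lem:clifford} this density is nonnegative, and both $x$ and $z$ have uniform marginals. For $(x,z)\in\Omega_0$, $y\in\Omega_1$ and $y'\in\Omega_2$, put
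\[
W_\pm((x,z),y)=\tfrac12+\tfrac14\,x\cdot y,\qquad
W_\pm((x,z),y')=\tfrac12+\tfrac14\,z\cdot y',
\]
and extend symmetrically. Let $W_\pm$ equal $\frac14$ on $\Omega_1^2$, $\frac34$ on $\Omega_2^2$, and $\frac12$ on the remaining blocks. Only the latent measure depends on the sign.

\begin{lemma}\label{lem:distinct}
We have $\delta_\Box(W_+,W_-)>0$.
\end{lemma}

\begin{proof}
Let $(x^j,z^j)$ and $(\tilde x^j,\tilde z^j)$, for $j\in\mathbb Z/r\mathbb Z$, be independent latent variables conditioned to lie in $\Omega_0$. Consider
\[
\Lambda_\pm=\E\prod_{j}(x^j\cdot\tilde x^j)(z^j\cdot z^{j+1})(\tilde z^j\cdot\tilde z^{j+1}).
\]
Up to a positive constant, each factor is the integral of a two-edge path in the kernel $W_\pm-\frac12$ over a middle node in $\Omega_1$ or $\Omega_2$. The degree function equals $\frac12$, $\frac5{12}$ and $\frac7{12}$ on the three parts, so their indicators are polynomials in the degree. Multiplication by the degree corresponds to attaching a leaf. Hence $\Lambda_\pm$ is a linear combination of densities $t(F,W_\pm)$ of simple graphs, with coefficients that do not depend on the sign.

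For uniform $z$ and traceless symmetric $B$ we have $\E[(z^\top Bz)\,zz^\top]=2B/(s(s+2))$. So on $\Omega_0$ we have $\E[x_i\,zz^\top]=cB_i^\pm$ with $c=2/(rs(s+2))$. Expanding the factors $x^j\cdot\tilde x^j$ gives
\[
\Lambda_\pm=c^{2r}\sum_{i_1,\dots,i_r}\tr(B^\pm_{i_1}\cdots B^\pm_{i_r})^2 .
\]
By Lemma \ref{lem:clifford}(3), $\Lambda_-=0<\Lambda_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main2}}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
We may assume $m\ge2$. By recursion over rooted trees, $\tau_m$ and the degree sequence can be computed from products $Ah_1,\dots,Ah_q$, where $q$ depends only on $m$. Here $h_1=\one$, and each later $h_j$ is a pointwise product of earlier vectors $Ah_i$. Choose $r>2q$ and take $W_\pm$ as above. They are inequivalent by Lemma \ref{lem:distinct}.

Condition on the part to which each node belongs, on the latent variables in $\Omega_1$, and on the noise. Their joint law does not depend on the sign. Let $X$ be the $k\times r$ matrix whose row $u$ is $x_u$ if $\xi_u=(x_u,z_u)\in\Omega_0$, and is zero otherwise. Define $Y$ in the same way from the nodes in $\Omega_1$. Let $H$ be the array of inner products between the $z_u$ and the latent variables in $\Omega_2$. Then
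\[
A=A_0+\tfrac14(XY^\top+YX^\top),
\]
where $Y$ is fixed and $A_0$ is a function of $H$. So $Ah$ is a continuous function of $H$, $h$ and the \emph{answer}
\[
\mathsf a(h)=(XY^\top h,\ X^\top h).
\]

\emph{Step 1: deterministic vectors.} Suppose that $h_1,\dots,h_q$ are deterministic. We show that the law of $(H,\mathsf a(h_1),\dots,\mathsf a(h_q))$ does not depend on the sign. A linear functional of the answers has the form $\sum_uw_u\cdot x_u$, where $u$ runs over the nodes in $\Omega_0$ and
\[
w_u=\sum_{j=1}^q\bigl(\lambda_{ju}\,Y^\top h_j+h_j(u)\,\phi_j\bigr),
\qquad\lambda_{ju}\in\R,\quad\phi_j\in\R^r .
\]
All $w_u$ lie in one subspace of dimension at most $2q<r$, so some unit vector $e$ is orthogonal to all of them.

For uniform $x\in\mathbb S^{r-1}$, symmetry gives scalar functions $a$ and $b$ with $\E[\exp(w\cdot x)]=a(w)$ and $\E[x\exp(w\cdot x)]=b(w)w$. Integrating out the $x_u$, we obtain for every bounded measurable $g$
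\[
\E\Bigl[g(H)\exp\Bigl(\sum_uw_u\cdot x_u\Bigr)\Bigr]
=\E\Bigl[g(H)\prod_u\bigl(a(w_u)+b(w_u)\,z_u^\top B^\pm(w_u)z_u\bigr)\Bigr].
\]
On the right, the $z_u$ and the latent variables in $\Omega_2$ are independent and uniform. Applying the matrix $O$ of Lemma \ref{lem:clifford}(2) to all of them preserves their law, leaves $H$ unchanged, and turns $B^+$ into $B^-$. The answers are bounded, so these transforms determine the joint law.

It follows that for almost every $H$ the conditional law of the answers does not depend on the sign. This holds simultaneously for all rational $h_1,\dots,h_q$, and then by continuity for all real ones.

\emph{Step 2: adaptive vectors.} Run the recursion with independent centred Gaussian errors of variance $t>0$ added to every coordinate of every answer, and let $\varphi_t$ be the density of one error vector. Given $H$, the perturbed answers have joint density
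\[
(b_1,\dots,b_q)\longmapsto\E\Bigl[\prod_{j=1}^q\varphi_t\bigl(b_j-\mathsf a(h_j)\bigr)\Bigm|H\Bigr],
\]
where $h_j$ is computed from $H,b_1,\dots,b_{j-1}$. Inside this expectation the $h_j$ are fixed, so by Step 1 the density does not depend on the sign.

The recursion is continuous. As $t\to0$, the perturbed answers therefore converge in law, jointly with $H$, to the true ones. Thus $(Ah_1,\dots,Ah_q)$ has the same law for both signs, and the theorem follows.
\end{proof}

\end{document}
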